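\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\call}{\mathrm{CALL}}
\newcommand{\rp}{\mathrm{RP}}

\title{A Prior-Independent Mechanism with Constant Price of Anarchy\\ for Gains from Trade in Gross-Substitutes Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babaioff, Goldner, and Gonczarowski showed that recruiting more traders lets a truthful prior-independent double auction match the first-best gains from trade, provided that buyers' values stochastically dominate sellers' values. Without this assumption, no deterministic anonymous mechanism of this kind guarantees any positive fraction of the first best, however many traders are recruited. We show that this obstacle disappears if truthfulness is required of only one side of the market, chosen by a public coin.

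Our mechanism selects the allocation that is efficient for the reports, gives VCG prices to one side, and holds the other side to its bids. It uses no information about the distributions and never runs a deficit. Suppose that buyers have gross-substitutes valuations, that sellers have additive costs, and that the valuations and the item costs are drawn independently from arbitrary distributions with finite means. Then every Bayes--Nash equilibrium in which the VCG side is truthful and no seller asks below cost obtains at least $1/14$ of the first-best gains from trade.

For identical items and single-unit traders, we prove a bound of $1/8$ for the ordinary call market, with the coin choosing which end of the range of clearing prices is used. This bound assumes in addition that buyers do not overbid, but it allows arbitrary correlation within each side. Hence a call market with eight times as many buyers and sellers matches the first best of the original market, with no dominance assumption. A constant-factor enlargement is necessary even for mechanisms that know the distributions.
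\end{abstract}

\section{Introduction}

When buyers and sellers both have private values, efficient trade generally requires a subsidy \cite{MS83}, and the best mechanism that needs no subsidy depends on the details of the value distributions. Bulow and Klemperer \cite{BK96} showed that in a one-sided auction, attracting another participant can replace such knowledge. Babaioff, Goldner, and Gonczarowski \cite{BGG20} (henceforth BGG) brought this idea to two-sided markets. They proved that a variant of McAfee's trade reduction \cite{McA92}, run with additional buyers, matches the first-best gains from trade (GFT) of the original market whenever the buyers' distribution stochastically dominates the sellers'.

\paragraph{Markets without stochastic dominance:} The dominance assumption excludes markets in which a typical buyer values a typical item less than its owner does. These markets tend to be thin, so private information is especially costly in them. For such markets BGG proved a strong impossibility \cite[Proposition 3.4]{BGG20}. Fix any deterministic, anonymous, prior-independent mechanism that is dominant-strategy truthful, individually rational, and weakly budget balanced. For every $\varepsilon>0$ and any numbers of added buyers and sellers, there are distributions on which it obtains less than an $\varepsilon$ fraction of the original first best.

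Constant fractions of the first best have since been obtained for arbitrary distributions, starting with bilateral trade \cite{DMSW22}. There it suffices to let a random party make a take-it-or-leave-it offer, a rule that does not mention the prior. The extensions to many traders, however, are built from the distributions. This leaves a basic question. \emph{Is there a fixed trading rule, taking only bids and asks as input, whose equilibria are approximately efficient for all distributions and all market sizes?}

\paragraph{A call market with a coin flip:} For identical items, our rule is a familiar one. A call market collects bids and asks and executes all trades at one market-clearing price. Usually a whole interval of prices clears the market. Using its upper end makes truth-telling dominant for sellers; this is the buyer's bid double auction of Satterthwaite and Williams \cite{SW89}. Using its lower end makes truth-telling dominant for buyers. We toss a public coin, before the reports are made, to decide which end is used.

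\paragraph{A generalized mechanism:} With heterogeneous items, the coin again designates one side as \emph{proposers} and the other as \emph{responders}. The allocation maximizes the reported GFT. Responders receive VCG prices, and proposers trade at their own reports. We call this the \emph{Random Proposer} (RP) mechanism. When each trader buys or sells at most one item, each pair can instead trade at the responder's VCG price. The coin then chooses between the highest and the lowest competitive prices.

\subsection{Our Results}

All results assume finite means. They concern \emph{admissible} equilibria: Bayes--Nash equilibria, possibly mixed and asymmetric, in which responders use their dominant strategy and sellers do not ask below cost. For the call market we also require that buyers do not bid above value. Some restriction of this sort is needed, since otherwise it is an equilibrium for everyone to refuse to trade.

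\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|c|}
\hline
\textbf{Market} & \textbf{Mechanism} & \textbf{Independence} & \textbf{Fraction} & \textbf{Source}\\
\hline
double auction & any in BGG's class & all traders & none & \cite{BGG20}\\
double auction & coin-flip call market & between the two sides & $1/8$ & Thm~\ref{thm:call}\\
assignment & RP, competitive prices & all traders & $1/14$ & Thm~\ref{thm:main}\\
gross substitutes & RP & all buyers and item costs & $1/14$ & Thm~\ref{thm:main}\\
\hline
\end{tabular}
\caption{Fraction of the first-best GFT guaranteed by prior-independent mechanisms.}
\end{table}

\paragraph{Heterogeneous items:} Our main result answers the question above for multi-dimensional buyers.

\begin{theorem}[See Theorem~\ref{thm:main}]
Suppose that buyers have gross-substitutes valuations, sellers have additive costs, and all valuations and item costs are independent. Every admissible equilibrium of RP obtains at least $1/14$ of the first-best GFT. In assignment markets, the same holds with competitive prices.
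\end{theorem}

There may be any number of traders and items, and each may have a different distribution. A buyer's values for different items may be arbitrarily correlated. The bound also holds for the average outcome of no-regret learning among admissible strategies, up to the regret.

\paragraph{Identical items:} In a call market a buyer submits a single number and cannot make different offers to different sellers. This setting therefore needs its own proof, which also gives a stronger conclusion.

\begin{theorem}[See Theorem~\ref{thm:call}]
In a double auction in which the vector of buyer values is independent of the vector of seller costs, every admissible equilibrium of the coin-flip call market obtains at least $1/8$ of the first-best GFT. Its expected loss is also at most the expected gain from the single best trade.
\end{theorem}

For values in a fixed bounded range, the second statement shows that the fraction tends to $1$ as the first-best GFT grows.

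\paragraph{Recruiting traders:} These bounds give the Bulow--Klemperer-style theorem that BGG ruled out for truthful mechanisms. Arguments in parentheses denote the numbers of i.i.d.\ sellers and i.i.d.\ buyers.

\begin{corollary}[See Corollary~\ref{cor:bk}]
For every seller distribution, every buyer distribution, all $m_S,m_B$, and every admissible equilibrium of the coin-flip call market,
\[\call(8m_S,8m_B)\ge\opt(m_S,m_B).\]
\end{corollary}

We also show that every feasible mechanism needs a constant-factor enlargement (Proposition~\ref{prop:factor}). For the call market, both the coin and recruitment on both sides are needed (Proposition~\ref{prop:oneside}).

\subsection{Additional Related Work}

\paragraph{Bulow--Klemperer-style results:} Cai, Liaw, Mehta, and Zhao \cite{CLMZ24} show that under stochastic dominance, a constant number of recruits on each side suffices for trade reduction. They also obtain a $(1-\varepsilon)$-approximation in arbitrary double auctions, provided that recruited buyers outvalue recruited sellers with constant probability. We need neither assumption, but we recruit more traders and give up truthfulness on one side.

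\paragraph{Approximation mechanisms:} Brustle et al.\ \cite{BCWZ17} introduced the random-offerer mechanism. Deng et al.\ \cite{DMSW22} proved that it approximates the first best in bilateral trade; see also \cite{Fei22,HW25}. Babaioff, Rubinstein, Tan, and Wang \cite{BRTW26} extended this to single-parameter matching markets, where Bei, Wu, and Zhou \cite{BWZ26} obtain $1/e$. The second-best mechanism obtains exactly $1/2$ in the worst case, in bilateral trade \cite{LQRW26} and in matching markets \cite{BLWZ26,LQW26}. Bergemann et al.\ \cite{BCWWX26} prove this bound in multi-dimensional markets; see \cite{CGMZ21} for earlier multi-dimensional results. Babaioff et al.\ \cite{BCGZ18} combine a constant fraction of the second best with efficiency in large markets.

These constants are better than ours, but beyond bilateral trade the mechanisms depend on the prior. To our knowledge, no constant was known for a prior-independent mechanism in which traders report only valuations, even in double auctions.

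\paragraph{Non-truthful mechanisms:} Equilibria of double auctions converge to efficiency in large markets, under regularity conditions on the distributions \cite{SW89,RSW94,CS06}. For finite one-sided markets, the smoothness method bounds equilibrium welfare \cite{ST13}, and Babaioff, Lucier, Nisan, and Paes Leme \cite{BLNP14} apply it to the Walrasian mechanism. Smoothness alone does not bound GFT. If buyers always propose, even the one-item market has unbounded price of anarchy (Proposition~\ref{prop:oneside}).

\paragraph{Techniques that we borrow:} Lemma~\ref{lem:half} is a form of the quantile-halving argument of \cite{DMSW22,HW25}. Applying a bilateral argument after conditioning on the rest of the market follows \cite{BRTW26,BLWZ26}. The random bid in Lemma~\ref{lem:callprofit} is from \cite{ST13}, and our bound on a deviator's externality follows \cite{BLNP14}. Lemma~\ref{lem:gap} is the correlation gap \cite{CCPV07,ADSY10}. The main new step is the buyers' deviation in Lemma~\ref{lem:buyers}, whose error term is paid for by the equilibrium on the \emph{other} side of the coin.

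\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

\paragraph{Setting:} A set $M=\{1,\dots,m\}$ of items is partitioned among $m_S$ sellers. Parting with item $j$ costs its owner $s_j\ge0$, and costs add up. For a vector $r$ we write $r(X)=\sum_{j\in X}r_j$.

Each of $m_B\ge1$ buyers has a monotone valuation $v_i:2^M\to\R_{\ge0}$ with $v_i(\emptyset)=0$. Valuations satisfy \emph{gross substitutes}: if $X$ maximizes $v_i(X)-r(X)$ for $r\in\R^M$ and some prices rise, then some new maximizer contains all items of $X$ whose prices did not change. Examples are additive valuations, unit-demand valuations, and decreasing marginal values for identical units. Utilities are quasi-linear, and all values and costs have finite means. The market is \emph{independent} if $v_1,\dots,v_{m_B},s_1,\dots,s_m$ are mutually independent.

In an \emph{assignment market} \cite{SS71}, each seller owns one item and each buyer may receive at most one. All maxima over bundles and allocations are then subject to this restriction. A \emph{double auction} is an assignment market in which buyer $i$ has the same value $v_i$ for every item.

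\paragraph{Gains from trade:} An allocation gives disjoint bundles $X_i$ to the buyers, and its GFT is $\sum_i\bigl(v_i(X_i)-s(X_i)\bigr)$. For a profile $b$ of gross-substitutes valuations and prices $r\in(\R\cup\{\infty\})^M$, let
\[W(b,r)=\max_{(X_i)}\sum_i\bigl(b_i(X_i)-r(X_i)\bigr).\]
The first best is $\opt=\E[W(v,s)]$.

\subsection{Specific Mechanisms}

Each mechanism starts with a public fair coin that decides which side proposes. Reports are then made simultaneously. Ties may be broken by any rule.

\paragraph{The coin-flip call market:} In a double auction, each trader reports a number, and the $m$ traders with the highest reports end up holding the items. All trades take place at one price. It is the $m$th highest report if buyers propose, and the $(m+1)$st highest if sellers propose. No money is left over. A responder who trades does so at her critical report, so truth-telling is dominant for her.

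\paragraph{The Random Proposer mechanism:} Buyers report gross-substitutes valuations $b$, and sellers report asks $a\in\R^M_{\ge0}$. An allocation $(X_i)$ attaining $W(b,a)$ is chosen.
\begin{itemize}
\item If buyers propose, buyer $i$ pays $b_i(X_i)$. A seller receives her asks for the items she sells, plus the amount by which $W(b,a)$ would fall if all her items were withdrawn.
\item If sellers propose, each sold item earns its ask. Buyer $i$ pays $b_i(X_i)-\bigl(W(b,a)-W(b_{-i},a)\bigr)$.
\end{itemize}
The responders' payments are VCG payments, so truth-telling is dominant for them. Any trader who reports truthfully has nonnegative utility in every outcome. The outcome is computable in polynomial time from value queries \cite{PL17}.

\paragraph{Competitive prices:} In an assignment market, we may instead let each matched pair trade at the responder's payment defined above. These are the highest or the lowest competitive prices for the reports \cite{Leo83}, and no money is left over.

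\begin{lemma}\label{lem:budget}
RP never runs a deficit. With competitive prices, no buyer pays more than her bid and no seller receives less than her ask.
\end{lemma}

\paragraph{Equilibria:} Strategies are \emph{admissible} if responders report truthfully, no ask is below the corresponding cost, and, in the call market only, no bid is above the buyer's value. An \emph{admissible equilibrium} specifies, for each outcome of the coin, admissible strategies from which no proposer has a profitable admissible deviation. This includes every Bayes--Nash equilibrium in admissible strategies. Let $G_B$ and $G_S$ be the expected GFT when buyers and sellers propose, respectively. We write $\call$ or $\rp$ for $(G_B+G_S)/2$.

\subsection{Additional Notation and Tools}

\paragraph{Substitutes:} We use the following standard properties.

\begin{fact}\label{fact}
Gross-substitutes valuations are submodular \cite{GS99}. The class is closed under positive scaling, adding a nonnegative additive function, and restriction $X\mapsto v(X\cap T)$. For every profile $b$, the function $W(b,\cdot)$ is submodular: the gain from lowering one price is weakly larger when the other prices are higher.
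\end{fact}

The last statement holds because the aggregate valuation of gross-substitutes buyers satisfies gross substitutes \cite{LLN06}, and such a valuation has a submodular indirect utility \cite{AM02}. In assignment markets it extends to negative prices by adding a constant to all item values and prices.

Given costs $s$, let $f_b(J)$ be the value of $W(b,s)$ when the items outside $J$ are priced at $\infty$. By Fact~\ref{fact}, $f_b$ is a monotone submodular set function. Put
\[z_j(b,s)=f_b(\{1,\dots,j\})-f_b(\{1,\dots,j-1\})\ge0,\qquad\text{so that}\qquad\sum_j z_j(b,s)=W(b,s).\]

\begin{lemma}\label{lem:ext}
For every buyer $i$ and every $A\subseteq M$,
\[f_{b_{-i}}(M)-f_{b_{-i}}(M\setminus A)\;\le\; f_b(M)-f_b(M\setminus A)\;\le\;\sum_{j\in A}z_j(b,s).\]
\end{lemma}

\paragraph{Quantiles:} We write $s_j=\sigma_j(q_j)$, where $\sigma_j$ is nondecreasing and $q_j$ is uniform on $(0,1)$. A seller can sample $q_j$ given $s_j$.

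\begin{lemma}\label{lem:half}
Let $\sigma$ be nondecreasing and integrable on $(0,1)$. Let $Q\in(0,1]$, $c=\sigma(Q/2)$, and $\rho=\int_0^{Q/2}(c-\sigma(q))\,dq$. For every real $y$,
\[\int_0^Q\bigl(y-\sigma(q)\bigr)\,dq\le Q(y-c)+\rho\qquad\text{and}\qquad\rho\le2\int_0^{Q/2}\bigl(\sigma(2q)-\sigma(q)\bigr)\,dq.\]
\end{lemma}

\section{Identical Items: The Call Market}\label{sec:call}

Let $v^*$ be the highest buyer value and $s^*$ the lowest seller cost. Then $\Gamma=\E[(v^*-s^*)^+]$ is the expected gain from the best single trade.

\begin{theorem}\label{thm:call}
Consider a double auction in which $v$ is independent of $s$. Every admissible equilibrium of the coin-flip call market satisfies
\[\call\ge\max\{\opt/8,\ \opt-\Gamma\}.\]
\end{theorem}

The first step considers what proposers could earn by reporting truthfully.

\begin{lemma}\label{lem:onetrade}
$G_B\ge\opt-\Gamma$ and $G_S\ge\opt-\Gamma$.
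\end{lemma}

It remains to recover a constant fraction of $\Gamma$. View $(v^*,s^*)$ as an instance of bilateral trade. The optimal profits from making an offer in this instance are
\[\Pi_B=\E\Bigl[\sup_{c\le v^*}(v^*-c)\Pr[s^*\le c]\Bigr],\qquad\Pi_S=\E\Bigl[\sup_{r\ge s^*}(r-s^*)\Pr[v^*\ge r]\Bigr].\]
Competition may keep the highest buyer from earning $\Pi_B$. When it does, the price is high and the cheapest seller earns the difference.

\begin{lemma}\label{lem:callprofit}
$G_B\ge(1-1/e)\Pi_B$, $\ G_S\ge(1-1/e)\Pi_S$, and $\Gamma\le2(\Pi_B+\Pi_S)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:call}]
Lemma~\ref{lem:onetrade} gives $\opt\le\call+\Gamma$. Lemma~\ref{lem:callprofit} gives $\Gamma\le\frac{4e}{e-1}\call\le7\,\call$.
\end{proof}

\section{Heterogeneous Items and Gross-Substitutes Buyers}\label{sec:main}

\begin{theorem}\label{thm:main}
In every independent market with gross-substitutes buyers and additive costs, every admissible equilibrium of RP satisfies
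\[\rp\ge\opt/14.\]
The same holds in independent assignment markets when competitive prices are used.
\end{theorem}

With heterogeneous items, every trade can be the only trade in its part of the market, so it no longer suffices to recover a single one. We instead divide the whole first best between the two sides.

\subsection{Dividing the First Best}

Fix an order on allocations, and let $O$ be the first allocation that attains $W(v,s)$. Let $O^j$ be the first among the best allocations that sell item $j$. Then $O^j$ does not depend on $s_j$, and $O=O^j$ whenever $O$ sells $j$. Given $(v,s_{-j})$, the quantiles $q_j$ at which $O$ sells $j$ form an initial interval of $(0,1)$. We define the following functions of $(v,s_{-j})$.
\begin{itemize}
\item $Q_j$ is the length of this interval.
\item $c_j=\sigma_j(Q_j/2)$ is the \emph{target price} of $j$, with $c_j=0$ if $Q_j=0$.
\item $i_j$ is the buyer who receives $j$ in $O^j$.
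\item $y_j$ is her marginal value for $j$, given the items of smaller index in her bundle in $O^j$.
\end{itemize}
If $Q_j>0$, then $O^j$ is optimal when $j$ costs $c_j$, so dropping $j$ does not improve it. By submodularity, $0\le c_j\le y_j\le v_{i_j}(M)$.

Call $j$ \emph{cheap} if $q_j<Q_j/2$. Cheap items are sold in $O$ and have $s_j\le c_j$. All other items have $s_j\ge c_j$. Define
\[\Pi=\E\sum_{j\text{ cheap}}(y_j-c_j),\qquad R=\E\sum_{j\text{ cheap}}(c_j-s_j)=\E\sum_j(c_j-s_j)^+.\]
These measure the buyers' profit and the sellers' rent if the cheap items were sold at their target prices.

\begin{lemma}\label{lem:split}
$\opt\le2\Pi+R$.
\end{lemma}

\subsection{When Sellers Propose}

Raising the asks on other items only increases the demand for item $j$. Its owner can therefore earn at least what she could earn against truthful rivals. Asking just below the cost at twice her own quantile recovers almost half of her rent.

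\begin{lemma}\label{lem:sellers}
$G_S\ge0.495\,R$.
\end{lemma}

\subsection{When Buyers Propose}

A buyer who tries to earn her share of $\Pi$ faces three difficulties. She does not know her items or their target prices, since these depend on the rest of the market. Other buyers may outbid her. Finally, the mechanism chooses her bundle to maximize reported GFT, so it may give her an item that is very profitable for its seller in place of one that is profitable for her.

We use the following deviation. Buyer $i$ simulates the rest of the market \emph{separately for each item}. This gives her a set $T_i$ of items and a target price $\hat c_j$ for each of them. She then bids halfway between her valuation and these prices:
\begin{equation}\label{eq:dev}
\hat b_i(X)=\tfrac12\bigl(v_i(X\cap T_i)+\hat c(X\cap T_i)\bigr).
\end{equation}
This is a gross-substitutes bid. The separate simulations make the items independent, and the correlation gap shows that little is lost by this. They also place each item in just one set $T_i$ in expectation, which limits the total effect of competing bids. The third difficulty costs the buyers at most a fraction of the rent $R$.

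\begin{lemma}\label{lem:buyers}
$G_B\ge\frac{e-1}{2e}\,\Pi-\frac1e\,R$.
\end{lemma}

The right-hand side may be negative. In that case $R$ is large, and the other side of the coin does well.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:split}, \ref{lem:buyers}, and \ref{lem:sellers}, in this order, give
\[\opt\le2\Pi+R\le\frac{4e}{e-1}G_B+\Bigl(1+\frac4{e-1}\Bigr)R\le6.33\,G_B+6.73\,G_S\le14\,\rp.\qedhere\]
\end{proof}

\paragraph{Approximate equilibria and learning:} Our deviations do not depend on the strategies being played. Consider any distribution over admissible strategy profiles, drawn independently of the types. Suppose that, for each outcome of the coin, the proposers' expected gains from their best fixed deviations sum to at most $\varepsilon$. Averaging the proofs over the profile gives $\rp\ge\opt/14-\varepsilon$. This covers no-regret learning of strategies when types are drawn afresh in each round.

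\paragraph{Existence:} Suppose that values and costs are integers at most $H$, and that reports are restricted to multiples of $0.01$ in $[0,(m+1)H]$. The game is then finite, so an admissible equilibrium exists by Nash's theorem. All our deviations lie on this grid, so Theorem~\ref{thm:main} applies unchanged.

\section{Recruiting Traders}\label{sec:bk}

\subsection{A Positive Result}

A market is a \emph{$k$-fold enlargement} of another if its traders can be split into $k$ groups, each of which on its own is distributed like the other market. Trading only within groups shows that its first best is at least $k$ times as large. Theorems~\ref{thm:call} and~\ref{thm:main} therefore give the following.

\begin{corollary}\label{cor:bk}
In any independent gross-substitutes market that is a $14$-fold enlargement of a given market, every admissible equilibrium of RP has expected GFT at least the first best of the given market. In double auctions with sellers drawn i.i.d.\ from $F_S$ and buyers drawn i.i.d.\ from $F_B$, every admissible equilibrium satisfies $\call(8m_S,8m_B)\ge\opt(m_S,m_B)$.
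\end{corollary}

\subsection{Negative Results}

Under stochastic dominance, a constant number of recruits suffices \cite{CLMZ24}. Without it, the market must grow by a constant factor, even if the designer knows the prior.

\begin{proposition}\label{prop:factor}
Let $m_S'm_B'<\frac{32}{27}m_Sm_B$. There are $F_S$ and $F_B$ for which every Bayesian incentive compatible, interim individually rational mechanism with no expected deficit, run with $m_S'$ sellers and $m_B'$ buyers, has expected GFT below $\opt(m_S,m_B)$.
\end{proposition}

The next result shows that the call market needs the coin, and that additional buyers alone are not enough for it.

\begin{proposition}\label{prop:oneside}
For every $n\ge2$ and $\eta>0$ there are $F_S$ and $F_B$ with the following property. With one seller and $n$ proposing buyers, the call market has an admissible equilibrium with $G_B\le\eta\,\opt(1,1)$. Moreover, $G_S\le(1+\eta)\opt(1,1)$ however the seller proposes.
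\end{proposition}

\section{Concluding Remarks}

A designer who knows nothing about the traders can guarantee a constant fraction of the first-best GFT in independent gross-substitutes markets. It suffices to choose the efficient allocation for the reports and to let a coin decide which side receives VCG prices.

We have not optimized the constants. With one item and one buyer, our mechanisms all reduce to the random-offerer mechanism, so their worst-case fraction is below $1/2$ \cite{BDK21}. Two further questions remain. Does Theorem~\ref{thm:main} survive correlation among the costs of one seller's items? Is there a comparably simple prior-independent mechanism for which recruiting buyers alone suffices, for all distributions?

\appendix

\section{Missing proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Write $g=f_{b_{-i}}$, and let $Y$ be the bundle of buyer $i$ in an allocation attaining $f_b(M\setminus A)$. Then
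\[f_b(M\setminus A)=b_i(Y)-s(Y)+g(M\setminus(Y\cup A)),\qquad f_b(M)\ge b_i(Y)-s(Y)+g(M\setminus Y).\]
Subtracting and using the submodularity of $g$ gives the first inequality. For the second, add the items of $A$ to $M\setminus A$ in increasing order. When $j$ is added, the items $1,\dots,j-1$ are already present, so the gain is at most $z_j(b,s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
If buyers propose, their payments exceed the asks of the sold items by $W(b,a)$. The sellers own disjoint sets of items, so by Lemma~\ref{lem:ext} their additional payments sum to at most $\sum_jz_j(b,a)=W(b,a)$.

If sellers propose, deleting buyer $i$ from the chosen allocation gives $W(b_{-i},a)\ge W(b,a)-b_i(X_i)+a(X_i)$. She therefore pays at least $a(X_i)$, and there is no deficit.

In an assignment market, removing either member of a matched pair $(i,j)$ lowers $W$ by an amount between $0$ and $b_i(\{j\})-a_j$. Both VCG prices thus lie in $[a_j,b_i(\{j\})]$.
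\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
We have $\sigma\ge c$ on $(Q/2,Q)$. Hence $\int_0^Q(c-\sigma)\le\rho$, which is the first inequality. Also,
\[2\int_0^{Q/2}\bigl(\sigma(2q)-\sigma(q)\bigr)\,dq=\int_{Q/2}^Q\sigma-\int_0^{Q/2}\sigma\ \ge\ \frac Q2c-\int_0^{Q/2}\sigma=\rho.\qedhere\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:call}}

Negating all values and reports and exchanging the two sides, as in \cite[Appendix A]{BGG20}, turns the game in which sellers propose into the game in which buyers propose. This preserves GFT and $\Gamma$, and exchanges $\Pi_B$ with $\Pi_S$. The arguments below do not use the signs of the values, so it suffices to prove the claims about $G_B$.

Let $p$ be the equilibrium price when buyers propose. All $m$ sellers report at least $s^*$, so $p\ge s^*$. The cheapest seller's utility is $p-s^*$.

\begin{proof}[Proof of Lemma~\ref{lem:onetrade}]
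Let $x_1\ge x_2\ge\cdots$ list the true values of all traders, where a seller's value is her cost. Let $H$ be the total value of the $m$ final holders. We claim that
\begin{equation}\label{eq:H}
\E[H]\ge\E[x_1+\dots+x_{m-1}+p].
\end{equation}
For $m=1$ this holds because nobody overbids. For $m\ge2$, let $I$ consist of $m-1$ holders with the highest reports, and let $p'$ be the $(m-1)$st highest report. The quantity $H-mp$ is the sum of the buyers' utilities and of $s_j-p$ over the sellers who keep their items.

A buyer who switches to truth-telling gets $(v_i-t)^+$, where $t$ is the $(m-1)$st highest of the other reports. Here $t=p$ if she is in $I$, and $t=p'$ otherwise. A seller in $I$ contributes $s_j-p$ to $H-mp$, and any other seller contributes $0=(s_j-p')^+$. Every member of $I$ has value at least $p'$. The equilibrium conditions therefore give
\[\E[H-mp]\ge\E\Bigl[(m-1)(p'-p)+\sum_k(x_k-p')^+\Bigr]\ge\E\sum_{k<m}(x_k-p),\]
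which is \eqref{eq:H}.

Thus $\opt-G_B\le\E[x_m-p]\le\E[x_m-s^*]$. If $x_m>s^*$, then the $m$ highest values include a buyer's, so $x_m\le v^*$. Hence $x_m-s^*\le(v^*-s^*)^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:callprofit}]
Fix a measurable offer rule with $c(v)\le v$. A buyer with value $v$ and $c=c(v)<v$ deviates to a random bid $\beta$, with density $1/(v-\beta)$ on $[c,\,v-(v-c)/e]$. If $c=v$, she bids $v$. Her utility is never negative.

At most $m-1$ of the other reports exceed $p$. So if $\beta>p$, she wins and pays at most $\beta$. Averaged over $\beta$, her utility is at least
\[(1-1/e)(v-c)-(p-c)^+.\]
Use this bound for one buyer with value $v^*$ on the event $s^*\le c(v^*)$, where $(p-c)^+\le p-s^*$. Use the bound $0$ in all other cases. The buyers' total equilibrium utility is then at least
\[(1-1/e)\,\E\bigl[(v^*-c(v^*))\one[s^*\le c(v^*)]\bigr]-\E[p-s^*].\]
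Add the cheapest seller's utility and optimize the offer rule. Since $v^*$ and $s^*$ are independent, $G_B\ge(1-1/e)\Pi_B$.

For the last claim, let $\sigma$ be the quantile function of $s^*$. Given $v^*$, apply Lemma~\ref{lem:half} with $y=v^*$ and $Q=\Pr[s^*\le v^*\mid v^*]$; the case $Q=0$ contributes nothing. Since $\Pr[s^*\le c]\ge Q/2$, we have $\E[Q(v^*-c)]\le2\Pi_B$. Since $2q<Q$ implies $\sigma(2q)\le v^*$,
\[\E[\rho]\le2\int_0^{1/2}\bigl(\sigma(2q)-\sigma(q)\bigr)\Pr[v^*\ge\sigma(2q)]\,dq\le2\Pi_S.\qedhere\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:main}}

\subsection{Proofs of Lemmas~\ref{lem:split} and~\ref{lem:sellers}}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The marginal values $y_j$ over a bundle of $O$ sum to its value, and $q_j$ is independent of $(v,s_{-j})$. Hence
\[\opt=\sum_j\E\int_0^{Q_j}\bigl(y_j-\sigma_j(q)\bigr)\,dq.\]
Likewise, $2\Pi=\sum_j\E[Q_j(y_j-c_j)]$ and $R=\sum_j\E\int_0^{Q_j/2}(c_j-\sigma_j(q))\,dq$. The first inequality of Lemma~\ref{lem:half} completes the proof.
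\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sellers}]
The buyers report $v$. Separating the allocations that sell $j$ from those that do not, we find a threshold $w_j(a_{-j})$ such that
\[W(v,(x,a_{-j}))=W(v,(\infty,a_{-j}))+\bigl(w_j(a_{-j})-x\bigr)^+\qquad\text{for all real }x.\]
Every optimal allocation sells $j$ if its ask is below the threshold, and none does if it is above. By Fact~\ref{fact}, $w_j$ is nondecreasing in $a_{-j}$.

Let a seller deviate as follows on each of her items $j$. If $q_j<1/2$, she asks $0.99\,\sigma_j(2q_j)+0.01\,\sigma_j(q_j)$. Otherwise she asks her cost. All asks in the market are still at least the costs, so no item earns a negative profit, and the threshold of $j$ is at least $w_j(s_{-j})$.

Suppose that $j$ is cheap. Then $O$ would sell $j$ at quantile $2q_j$, so $\sigma_j(2q_j)\le w_j(s_{-j})$. If $\sigma_j(2q_j)>\sigma_j(q_j)$, the ask is strictly below the threshold, and $j$ sells for at least its ask. In either case the profit on $j$ is at least $0.99\bigl(\sigma_j(2q_j)-\sigma_j(q_j)\bigr)$.

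By the equilibrium conditions and Lemma~\ref{lem:half}, the sellers' total expected utility is at least
\[0.99\sum_j\E\int_0^{Q_j/2}\bigl(\sigma_j(2q)-\sigma_j(q)\bigr)\,dq\ge0.495\,R.\]
The buyers' utilities are nonnegative and there is no deficit, so $G_S$ is at least this large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:buyers}}

We need the correlation gap in a form that applies to price vectors. We include the usual Poisson-process proof \cite{CCPV07}.

\begin{lemma}\label{lem:gap}
Let $V(r)=\max_A\bigl(v(A)-r(A)\bigr)$ for a fixed gross-substitutes valuation $v$. Let $r$ be a random vector in $(\R\cup\{\infty\})^M$ that is bounded below. Let $\hat r$ have independent coordinates with the same marginals as $r$. Then $\E V(\hat r)\ge(1-1/e)\E V(r)$.
\end{lemma}

\begin{proof}
For each item $j$, independently of the other items and of $r$, let copies of $r_j$ arrive according to a Poisson process of rate $1$. Let $\pi_j(t)$ be the lowest copy that has arrived by time $t$, or $\infty$ if there is none. Put $h(t)=\E V(\pi(t))$.

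Then $h'(t)$ is the sum over $j$ of the expected gain in $V$ from replacing $\pi_j(t)$ alone by $\min\{\pi_j(t),r_j\}$. By submodularity, this sum is at least the expected gain from replacing all coordinates at once. Since $V$ is nonincreasing, $h'(t)\ge\E V(r)-h(t)$. As $h(0)=0$, we get $h(1)\ge(1-1/e)\E V(r)$.

Finally, $\Pr[\pi_j(1)\le x]=1-e^{-\Pr[r_j\le x]}\le\Pr[\hat r_j\le x]$ for all real $x$. Both $\pi(1)$ and $\hat r$ have independent coordinates, so $\E V(\hat r)\ge h(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:buyers}]
The sellers report $s$. Let $b$ be the equilibrium bids and $U$ the buyers' total expected utility. Let $V_i(r)=\max_A\bigl(v_i(A)-r(A)\bigr)$.

\emph{Step 1: the benchmark.} For buyer $i$, set $r^i_j=2s_j-c_j$ if $j$ is cheap and $i_j=i$, and set $r^i_j=\infty$ otherwise. These prices are at least $-v_i(M)$. The items with finite prices form a subset $A_i$ of her bundle in $O$, so submodularity gives $v_i(A_i)\ge y(A_i)$. Thus
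\begin{equation}\label{eq:bench}
\sum_i\E V_i(r^i)\ge\E\sum_{j\text{ cheap}}(y_j+c_j-2s_j)=\Pi+2R.
\end{equation}

\emph{Step 2: the deviation.} For each item $j$ separately, buyer $i$ draws a fresh sample of $(v_{-i},s_{-j})$. Together with her true valuation, it determines simulated values $(\hat\imath_j,\hat Q_j,\hat c_j)$ of $(i_j,Q_j,c_j)$. (We suppress their dependence on $i$.) She sets $T_i=\{j:\hat\imath_j=i\}$ and submits the bid \eqref{eq:dev}, which is allowed by Fact~\ref{fact}.

For the analysis, set $\hat r^i_j=2s_j-\hat c_j$ if $j\in T_i$ and $q_j<\hat Q_j/2$, and set $\hat r^i_j=\infty$ otherwise. Here $s_j$ and $q_j$ are the \emph{true} cost and quantile.

Given $v_i$, the tuples $(\hat\imath_j,\hat Q_j,\hat c_j,q_j)$ are independent across $j$, and each is distributed like $(i_j,Q_j,c_j,q_j)$. Lemma~\ref{lem:gap} and \eqref{eq:bench} therefore give
\begin{equation}\label{eq:V}
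\sum_i\E V_i(\hat r^i)\ge(1-1/e)(\Pi+2R).
\end{equation}
The equality of distributions also gives
\begin{equation}\label{eq:marg}
\sum_i\E\sum_{j\in T_i}(\hat c_j-s_j)^+=R,\qquad\text{and}\qquad\sum_i\Pr[j\in T_i]=1\ \text{ for every }j.
\end{equation}

\emph{Step 3: the deviator's utility.} Let $A$ attain $V_i(\hat r^i)$. Then $A\subseteq T_i$ and $\hat b_i(A)-s(A)=V_i(\hat r^i)/2$. Let $X$ be the bundle that she actually receives, and put
\[D_i=f_{b_{-i}}(M)-f_{b_{-i}}(M\setminus A).\]
The other buyers contribute at most $f_{b_{-i}}(M)$ to the reported GFT of the chosen allocation. The mechanism could instead have given $A$ to buyer $i$ and allocated $M\setminus A$ optimally among the others. Hence
\[\hat b_i(X)-s(X)\ge\tfrac12V_i(\hat r^i)-D_i.\]
She pays at most $\hat b_i(X)$, so her utility is at least
\begin{align*}
v_i(X\cap T_i)-\hat b_i(X)&=\hat b_i(X)-\hat c(X\cap T_i)\\
&\ge\hat b_i(X)-s(X)-\sum_{j\in T_i}(\hat c_j-s_j)^+\\
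&\ge\tfrac12V_i(\hat r^i)-D_i-\sum_{j\in T_i}(\hat c_j-s_j)^+.
\end{align*}
Summing the equilibrium conditions and using \eqref{eq:V} and \eqref{eq:marg}, we obtain
\begin{equation}\label{eq:U}
U+\sum_i\E D_i\ge\tfrac12(1-1/e)(\Pi+2R)-R=\frac{e-1}{2e}\Pi-\frac Re.
\end{equation}

\emph{Step 4: the externalities.} Let $b_i'$ be an independent copy of buyer $i$'s equilibrium bid. The profile $(b_i',b_{-i},s)$ is distributed like $(b,s)$ and is independent of $T_i$. By Lemma~\ref{lem:ext}, $D_i\le\sum_{j\in T_i}z_j((b_i',b_{-i}),s)$. With \eqref{eq:marg}, this gives
\[\sum_i\E D_i\le\sum_j\sum_i\Pr[j\in T_i]\;\E z_j(b,s)=\E W(b,s).\]
Buyers pay their bids, so $U+\E W(b,s)=G_B$. Both terms are finite, because $U\ge0$ and valuations have finite means. The lemma now follows from \eqref{eq:U}.

\emph{Competitive prices.} Steps 1--3 hold unchanged, by Lemma~\ref{lem:budget}. In an assignment market $|A|\le1$. The first inequality of Lemma~\ref{lem:ext} then lets us replace $z_j(b,s)$ in Step 4 by $f_b(M)-f_b(M\setminus\{j\})$, which is the utility of seller $j$. So $\sum_i\E D_i$ is at most the sellers' total expected utility, and the left side of \eqref{eq:U} is again at most $G_B$.
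\end{proof}

\section{Missing proofs from Section~\ref{sec:bk}}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
We use a thinned version of the uniform example of \cite{MS83}. Each trader is \emph{active} with probability $\varepsilon$, and then has a value uniform on $(0,1)$. Inactive buyers have value $0$, and inactive sellers have cost $1$.

Let $x$ indicate whether a given trader trades. By the envelope theorem and individual rationality, a buyer's expected utility is at least $\E[(1-v)\,x\,\one[\text{active}]]$, and a seller's is at least $\E[s\,x\,\one[\text{active}]]$. The expected GFT $G$ is at least the traders' total expected utility $U$, so $G\le\frac32G-\frac12U$.

Substitute the utility bounds and group the terms by trading pairs. A pair of active traders contributes $\frac32(v-s)-\frac12(1-v+s)=2(v-s-\frac14)$. Any other pair contributes at most $0$. For independent uniform $v$ and $s$, we have $\E[2(v-s-\frac14)^+]=\frac9{64}$. Therefore $G\le\frac9{64}\varepsilon^2m_S'm_B'$.

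On the other hand, the event that exactly one trader on each side is active shows that $\opt(m_S,m_B)\ge\frac16\varepsilon^2(1-\varepsilon)^{m_S+m_B}m_Sm_B$. The claim follows for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneside}]
A buyer has value $0$ with probability $\varepsilon$ and value $1$ otherwise. The seller's distribution on $[0,1)$ is
\[F_S(y)=\min\Bigl\{1,\ \max\Bigl\{\delta,\ \frac{\delta\varepsilon^{n-1}}{1-y}\Bigr\}\Bigr\}.\]
Buyers with value $0$ bid $0$. Buyers with value $1$ randomize so that a buyer's overall bid has distribution function $\varepsilon(1-y)^{-1/(n-1)}$ on $[0,1-\varepsilon^{n-1}]$.

With one item, a winning buyer pays her bid. Every positive bid in this range gives a buyer with value $1$ the expected utility $\delta\varepsilon^{n-1}$, and bidding $0$ gives no more. A higher bid $y<1$ gives at most $(1-y)F_S(y)\le\delta\varepsilon^{n-1}$. So this is an equilibrium. Only a seller with cost $0$ trades in it, and hence $G_B\le\delta$.

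Now $\E[1-s]=\int_0^1F_S(y)\,dy\ge\delta\varepsilon^{n-1}\ln(1/\delta)$. Also $\opt(1,1)=(1-\varepsilon)\E[1-s]$ and $G_S\le\E[1-s]$. Choose $\varepsilon$ with $1/(1-\varepsilon)\le1+\eta$, and then choose $\delta$ small enough.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADSY10} S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. SODA, 2010.
\bibitem{AM02} L. Ausubel and P. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 2002.
\bibitem{BCGZ18} M. Babaioff, Y. Cai, Y. Gonczarowski, and M. Zhao. The best of both worlds: Asymptotically efficient mechanisms with a guarantee on the expected gains-from-trade. EC, 2018.
\bibitem{BDK21} M. Babaioff, S. Dobzinski, and R. Kupfer. A note on the gains from trade of the random-offerer mechanism. Preprint, 2021.
\bibitem{BGG20} M. Babaioff, K. Goldner, and Y. Gonczarowski. Bulow-Klemperer-style results for welfare maximization in two-sided markets. SODA, 2020. arXiv:1903.06696.
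\bibitem{BLNP14} M. Babaioff, B. Lucier, N. Nisan, and R. Paes Leme. On the efficiency of the Walrasian mechanism. EC, 2014.
\bibitem{BRTW26} M. Babaioff, A. Rubinstein, X. Tan, and K. Wang. Approximating gains-from-trade in matching markets. 2026.
\bibitem{BLWZ26} X. Bei, B. Li, W. Wu, and S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724.
\bibitem{BWZ26} X. Bei, W. Wu, and S. Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997.
\bibitem{BCWWX26} D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.
\bibitem{BCWZ17} J. Brustle, Y. Cai, F. Wu, and M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. EC, 2017.
\bibitem{BK96} J. Bulow and P. Klemperer. Auctions versus negotiations. \emph{American Economic Review}, 1996.
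\bibitem{CGMZ21} Y. Cai, K. Goldner, S. Ma, and M. Zhao. On multi-dimensional gains from trade maximization. SODA, 2021.
\bibitem{CLMZ24} Y. Cai, C. Liaw, A. Mehta, and M. Zhao. The power of two-sided recruitment in two-sided markets. STOC, 2024.
\bibitem{CCPV07} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak. Maximizing a submodular set function subject to a matroid constraint. IPCO, 2007.
\bibitem{CS06} M. Cripps and J. Swinkels. Efficiency of large double auctions. \emph{Econometrica}, 2006.
\bibitem{DMSW22} Y. Deng, J. Mao, B. Sivan, and K. Wang. Approximately efficient bilateral trade. STOC, 2022.
\bibitem{Fei22} Y. Fei. Improved approximation to first-best gains-from-trade. WINE, 2022.
\bibitem{GS99} F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 1999.
\bibitem{HW25} J. Hartline and K. Wang. A geometric analysis of gains from trade. Preprint, 2025.
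\bibitem{LLN06} B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 2006.
\bibitem{Leo83} H. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 1983.
\bibitem{LQRW26} Z. Liu, Y. Qin, Z. Ren, and Z. Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849.
\bibitem{LQW26} Z. Liu, Y. Qin, and Z. Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702.
\bibitem{McA92} R. P. McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory}, 1992.
\bibitem{MS83} R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 1983.
\bibitem{PL17} R. Paes Leme. Gross substitutability: An algorithmic survey. \emph{Games and Economic Behavior}, 2017.
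\bibitem{RSW94} A. Rustichini, M. Satterthwaite, and S. Williams. Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica}, 1994.
\bibitem{SW89} M. Satterthwaite and S. Williams. The rate of convergence to efficiency in the buyer's bid double auction as the market becomes large. \emph{Review of Economic Studies}, 1989.
\bibitem{SS71} L. Shapley and M. Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1971.
\bibitem{ST13} V. Syrgkanis and \'E. Tardos. Composable and efficient mechanisms. STOC, 2013.
\end{thebibliography}

\end{document}
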